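\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\Dir}{Dir}
\DeclareMathOperator{\Mult}{Mult}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Gradient flows of conditioned Moran processes with any number of types: curvature and the large population limit}
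\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Moran process with $N$ individuals and $d$ types, conditioned on the survival of every type. When selection is micro-reversible, its law is the gradient flow of a relative entropy for the discrete transport distance of Maas. We prove that:
(i) without selection, the entropy is geodesically convex with modulus at least $d/2+1$ for every $N>d$, and the optimal modulus tends to $d+1$ as $N\to\infty$;
(ii) under smooth, micro-reversible weak selection, the modulus stays bounded below as $N\to\infty$, and it is positive for all $N>d\ge2$ if the selection coefficients are below an absolute threshold in $C^2$;
(iii) under smooth, micro-reversible weak selection and for fixed $d$, the metric spaces converge to the Wasserstein--Shahshahani space at Gromov--Hausdorff rate $O(N^{-1/2})$, and the gradient flows converge to the conditioned Kimura Equation, without well-preparedness of the initial data.
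The first bound extends to the Moran process with parent-independent mutation (the inclusion process on the complete graph) when all mutation parameters are at least one.
\end{abstract}

\section{Introduction}

\subsection{Background}

Shahshahani \cite{Sha} found a Riemannian metric on the simplex of type frequencies for which selection deriving from a potential acts by steepest descent. Akin \cite{Akin} developed this into a geometric approach to population genetics. Both dealt with infinite populations. In a finite population genetic drift eventually removes all types but one, and this irreversible loss stands in the way of a similar description.

Chalub, Monsaingeon, Ribeiro and Souza \cite{CMRS} overcame the obstacle by conditioning. They showed that the two-type Moran process, conditioned never to fixate, is a gradient flow for the distance introduced in \cite{Maas,Mielke,CHLZ}. They argued that this structure should converge, for large populations, to a gradient flow structure of the Kimura Equation built on the Shahshahani metric. They proved the $\Gamma$-convergence of the entropies, assuming that the stationary measures converge. The convergence of the distances was stated as a claim, the convergence of the gradient flows was left open, and so was the extension to more types.

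Writing an evolution as a gradient flow says little about its behaviour until one knows how convex the driving functional is. Convexity yields contraction, regularisation and rates of convergence. If it holds uniformly in the population size, it also makes the structure stable in the limit. The modulus of convexity of the entropy is the \emph{entropic Ricci curvature} of \cite{EM,Mielke}. Our main purpose is to estimate this curvature for finite populations, and to use it to pass from the Moran process to the Kimura Equation with any number of types.

\subsection{Curvature of finite populations and main results}

Consider $N$ individuals of $d$ types, with $\nu_i$ individuals of type $i$. An individual of type $i$ is replaced by one of type $j\ne i$ at total rate
\begin{equation}\label{eq:moran}
\nu_i\nu_j\Big(1+\frac1N\,s^N_{ij}(\nu/N)\Big).
\end{equation}
We assume that the selection coefficients $s^N_{ij}$ are smooth and converge smoothly, and that the process is micro-reversible (Definition~\ref{def:adm}). Conditioning on the survival of all types gives a reversible chain, the $Q$-process. Let $\W_N$ be its transport distance and $\Ric_N$ its entropic Ricci curvature. We prove the following.
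\begin{enumerate}
\item In the neutral case $s^N_{ij}=0$,
\[
\Ric_N\ge\frac d2+1\quad\text{for all }N>d,\qquad \lim_{N\to\infty}\Ric_N=d+1
\]
(Theorems~\ref{thm:neutral} and~\ref{thm:sharp}). More generally, the neutral Moran process with mutation parameters $\alpha_i\ge1$ and $\theta=\sum_i\alpha_i$ has curvature between $\theta/4$ and $\theta$, for every population size.
\item With selection, $\liminf_N\Ric_N>-\infty$, however large the coefficients are. If their $C^2$ norm $\sigma$ is below an absolute threshold, then $\Ric_N\ge d/2+1-C\sigma$ for all $N>d$, with an absolute constant $C$ (Theorem~\ref{thm:selection}).
\item For fixed $d$ and fixed selection, $\W_N$ differs from the Wasserstein--Shahshahani distance by $O(N^{-1/2})$, uniformly over all pairs of laws (Theorem~\ref{thm:GH}).
\item In the same setting the entropies, the gradient flows and the JKO steps converge to those of the conditioned Kimura Equation. Weak convergence of the initial laws is enough (Theorem~\ref{thm:flows}).
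\end{enumerate}

\subsection{Outline}

Section~\ref{sec:moran} introduces the $Q$-process and recalls a criterion for curvature bounds. In Section~\ref{sec:neutral} we derive a Bochner formula for neutral evolution and deduce the first result. Section~\ref{sec:selection} deals with selection, which requires derivative estimates for the principal eigenvector up to the corners of the simplex. The large population limit is the subject of Section~\ref{sec:limit}. Section~\ref{sec:conclusion} lists some remaining questions.

\subsection{Notations}

Throughout, $N>d\ge2$. We write $\Delta=\{x\in\R_+^d:\sum_ix_i=1\}$ and $\X_n=\{m\in\mathbb Z_+^d:\sum_im_i=n\}$. The set of probability measures on a space is denoted by $\cP(\cdot)$.

A \emph{move} is a pair $u=(i,j)$ with $i\ne j$. We set $m+u=m-e_i+e_j$, $\bar u=(j,i)$ and $\partial_u=\partial_{ij}=\partial_j-\partial_i$. The move is \emph{available} at $m$ if $m_i\ge1$, and then $m$ and $m+u$ are \emph{neighbours}. When two moves occur together they are $u=(i,j)$ and $v=(k,l)$. A \emph{field} is a real function $g(m,m')$ of ordered pairs of neighbours; it need not be antisymmetric. We write $g_u(m)=g_{ij}(m)=g(m,m+u)$, with the value $0$ if $u$ is not available or if $i=j$. The same convention applies to jump rates. Finally, $\nabla\psi(m,m')=\psi(m')-\psi(m)$, and $\beta(A,B)=\int_0^1A^pB^{1-p}\,\rd p$ is the logarithmic mean.

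\subsection{State of the art}

Positive entropic curvature is known for birth and death chains with monotone rates \cite{Mielke}, for the Bernoulli--Laplace model \cite{EMT}, for zero-range processes \cite{FM}, and for several chains with contractive couplings \cite{Ped}. In the Moran process a type gains individuals faster when it is more common, so the monotonicity used in those examples fails. We know of no earlier curvature bound for it that is uniform in $N$, even with two types.

We use the intertwining criterion of M\"unch, Wirth and Zhang \cite{MWZ}, which builds on \cite{CM,WZ}. It asks for an extension of the generator to fields, and the work lies in finding a suitable one. Bounding intertwining curvature for interacting particle systems is posed as an open question in \cite{MWZ}; all our lower bounds hold for that stronger notion. The extension used in Theorem~\ref{thm:neutral} was suggested by viewing the chain, for integer $\alpha_i$, inside the Casimir semigroup of a representation of $SU(\theta)$. The transfer of curvature bounds to such semigroups is studied in \cite{GR,BDP}. Our proofs use no representation theory.

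Gromov--Hausdorff convergence of discrete transport distances is known for the torus \cite{GM} and for isotropic finite volume meshes \cite{GKM}. Convergence of the corresponding gradient flows is proved in \cite{DL,FMP}. These works concern non-degenerate diffusions. For the two-type conditioned Kimura Equation, Casteras and Monsaingeon \cite{CaMo} established the gradient flow structure and displacement convexity, at the continuous level. Convergence of the \emph{laws} of Moran processes is classical \cite{EK}; see \cite{ADMOS} for a recent and general version.

\section{The multi-type Moran process}\label{sec:moran}

In this section we state our assumptions, describe the conditioned process, and reduce curvature bounds to a pointwise inequality.

\subsection{Admissible selection}

With more than two types the transient states do not form an irreducible class, as noted in \cite{CMRS}. We therefore kill the process \eqref{eq:moran} as soon as one type disappears. (Afterwards the original process is again of the form \eqref{eq:moran}, with fewer types.) The surviving states form an irreducible class. We parametrise them by
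\[
m=\nu-(1,\dots,1)\in\X_n,\qquad n=N-d,\qquad \iota(m)=\nu/N\in\Delta .
\]

\begin{definition}[Admissible selection]\label{def:adm}
The coefficients $s^N_{ij}>-N$ are \emph{admissible} if
\begin{enumerate}[(i)]
\item they belong to $C^\infty(\Delta)$ and converge uniformly, with all their derivatives, to functions $s_{ij}$ as $N\to\infty$;
\item the process is \emph{micro-reversible}: for each $N$, the rates \eqref{eq:moran} between surviving states are in detailed balance with some positive measure.
\end{enumerate}
We let $\sigma_r$ be the supremum of $|\partial_{u_1}\cdots\partial_{u_k}s^N_{ij}|$ over $\Delta$, over $0\le k\le r$, and over all moves and all $N$. We put $\sigma=\sigma_2$.
\end{definition}

For $d=2$ condition (ii) is automatic, so the weak selection Moran process of \cite{CMRS} with a smooth potential is admissible. Our time runs $N^2$ times faster than theirs. For any $d$, any $\kappa>0$ and any smooth potential $V$ on $\R^d$, the choice
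\[
1+\tfrac1Ns^N_{ij}(x)=\exp\Big(-\tfrac1\kappa\big[V\big(x+\tfrac{e_j-e_i}N\big)-V(x)\big]\Big)
\]
is admissible, with the measure $e^{-2V(\nu/N)/\kappa}/\prod_i\nu_i$. See \cite{BdA} for the reversibility of other selection schemes.

\subsection{The associated $Q$-process}

Let $w_N>0$ be the Perron--Frobenius eigenvector of the killed backward generator. The $Q$-process is obtained by multiplying the rate of each jump $m\to m'$ by $w_N(m')/w_N(m)$. If $\widetilde p_t$ is the law of the killed process, then $q_t=w_N\widetilde p_t/\langle w_N,\widetilde p_t\rangle$ evolves as the law of the $Q$-process \cite{CMRS}. We denote its generator by $L_N$ and its reversible probability by $\pi_N$.

For $\alpha\in(0,\infty)^d$, let $\theta=\sum_i\alpha_i$ and
\begin{equation}\label{eq:Lalpha}
L^\alpha\psi(m)=\sum_{i\ne j}m_i(m_j+\alpha_j)\big[\psi(m-e_i+e_j)-\psi(m)\big].
\end{equation}
This is the neutral Moran process with parent-independent mutation, also known as the inclusion process on the complete graph. It is reversible for the Dirichlet-multinomial law. We write $L^0$ for the case $\alpha=(2,\dots,2)$, whose reversible law is $\pi_N^0\propto\prod_i\nu_i$.

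\begin{lemma}\label{lem:Q}
Write $w_N=h_N\prod_i\nu_i$, normalised by $\max h_N=1$. The $Q$-process has rates
\begin{equation}\label{eq:Qrates}
Q_u(m)=m_i(m_j+2)\big(1+\eps_u(m)\big),\qquad 1+\eps_u(m)=\Big(1+\frac{s_u^N(\iota(m))}N\Big)\frac{h_N(m+u)}{h_N(m)} .
\end{equation}
Moreover,
\begin{equation}\label{eq:h}
(L^0+L^{\rm sel}+c_N)h_N=\mu_Nh_N,\qquad|\mu_N|\le\max|c_N|,
\end{equation}
where $L^{\rm sel}$ is the jump operator with the signed rates $m_i(m_j+2)s^N_{ij}/N$, and $c_N=\sum_{i\ne j}s^N_{ij}(x)(x_i-x_j-1/N)$ at $x=\iota(m)$. In the neutral case $h_N=1$ and $L_N=L^0$.
\end{lemma}

\begin{proof}
The move $(i,j)$ multiplies $\prod_k\nu_k$ by $(\nu_i-1)(\nu_j+1)/(\nu_i\nu_j)$, and $(\nu_i-1)(\nu_j+1)-\nu_i\nu_j=\nu_i-\nu_j-1$. Conjugating the killed generator by $\prod_k\nu_k$ thus gives $L^0+L^{\rm sel}+c_N-d(d-1)$. To bound $\mu_N$, evaluate \eqref{eq:h} at a maximum and at a minimum of $h_N$.
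\end{proof}

\subsection{Gradient flow formulation and curvature}

Let $L$ be a generator on $\X_n$ with positive rates $Q(m,m')$ between neighbours, reversible for $\pi$, and let $P_t=e^{tL}$. Put
\begin{equation}\label{eq:action}
\cA(q,\psi)=\frac12\sum_{m,m'}\beta\big(q(m)Q(m,m'),\,q(m')Q(m',m)\big)\,\nabla\psi(m,m')^2 .
\end{equation}
The distance $\W$ of \cite{Maas} is the Riemannian distance on $\cP(\X_n)$ whose co-metric at $q$ is $\cA(q,\cdot)$. The curve $q_t=qP_t$ is the gradient flow of $H(q)=\sum q\log(q/\pi)$. The curvature $\Ric(L)$ is the largest $K$ such that $H$ is $K$-convex along geodesics, and $\Ric_N=\Ric(L_N)$. By \cite[Theorem 4.5]{EM} and \cite[Theorem 3.1]{EF}, the bound $\Ric(L)\ge K$ is equivalent to $\operatorname{Hess}H\ge K$, and also to each of
\begin{gather}
\frac12\frac{\rd^+}{\rd t}\W^2(q_t,r)+\frac K2\W^2(q_t,r)\le H(r)-H(q_t)\quad\text{for all }q,r,t,\label{eq:EVI}\\
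\cA(q,P_t\psi)\le e^{-2Kt}\cA(qP_t,\psi)\quad\text{for all }q,\psi,t.\label{eq:GE}
\end{gather}
If $K>0$, then $H(q_t)\le e^{-2Kt}H(q_0)$ and the spectral gap is at least $K$ \cite[Theorem 1.5]{EM}.

We shall use the following interpolation principle twice. For a linear map $T$ between finite-dimensional spaces and positive weights $A,B,A',B'$,
\begin{equation}\label{eq:interp}
\left.\begin{aligned}\textstyle\sum A'(Tg)^2\le\sum Ag^2\\ \textstyle\sum B'(Tg)^2\le\sum Bg^2\end{aligned}\right\}\ \forall g
\quad\Longrightarrow\quad\sum\beta(A',B')(Tg)^2\le\sum\beta(A,B)g^2\quad\forall g .
\end{equation}
Indeed, the Stein--Weiss theorem \cite{SW} gives the inequality for the weights $A'^pB'^{1-p}$ and $A^pB^{1-p}$, and one integrates in $p$. By continuity, $A$ and $B$ may have zero entries.

\begin{definition}[Lifts]
A \emph{lift} of $L$ is a linear operator $\vec L$ on fields that satisfies $\vec L\nabla=\nabla L$ and commutes with the reversal $Jg(m,m')=g(m',m)$. With $\langle g,g'\rangle(m)=\sum_uQ_u(m)g_u(m)g'_u(m)$ and $|g|^2=\langle g,g\rangle$, its \emph{Bochner form} is
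\[
\cB(g)=L|g|^2-2\langle g,\vec Lg\rangle .
\]
\end{definition}

\begin{lemma}[{\cite[Theorem 2.9 and Proposition 2.11]{MWZ}}]\label{lem:criterion}
If some lift satisfies $\cB(g)\ge2K|g|^2$ at every state and for every field $g$, then $\Ric(L)\ge K$.
\end{lemma}

\begin{proof}
Differentiating $P_\tau|e^{(t-\tau)\vec L}g|^2$ in $\tau$ gives $|e^{t\vec L}g|^2\le e^{-2Kt}P_t|g|^2$. Sum this against a positive $q$, once for $g$ and once for $Jg$. Then \eqref{eq:interp} applies, and $g=\nabla\psi$ gives \eqref{eq:GE}.
\end{proof}

\section{Neutral evolution}\label{sec:neutral}

We first compute the Bochner form of a family of lifts of $L^\alpha$. One member of the family gives a bound for all population sizes. A more elaborate lift then gives the optimal constant for large populations.

\subsection{A Bochner formula}

The starting point is a shift relation of the kind familiar from Hahn polynomials \cite{KM}; see \cite{CJ} for such relations for birth and death chains.

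\begin{lemma}\label{lem:shift}
For $\psi$ on $\X_n$ and $\xi\in\X_{n-1}$, let $\mathrm d_{ij}\psi(\xi)=\psi(\xi+e_j)-\psi(\xi+e_i)$. Then
\[
\mathrm d_{ij}L^\alpha=(L^{\alpha+e_i+e_j}-\theta)\,\mathrm d_{ij}.
\]
\end{lemma}

\begin{proof}
Expanding the rates at $\xi+e_i$, we have
\begin{align*}
L^\alpha\psi(\xi+e_i)={}&\sum_{k,l}\xi_k(\xi_l+\alpha_l)\big[\psi(\xi-e_k+e_l+e_i)-\psi(\xi+e_i)\big]\\
&+\sum_k\xi_k\big[\psi(\xi-e_k+2e_i)-\psi(\xi+e_i)\big]+\sum_l(\xi_l+\alpha_l)\big[\psi(\xi+e_l)-\psi(\xi+e_i)\big].
\end{align*}
Subtract this from the same formula with $j$ in place of $i$. With $\gamma=\mathrm d_{ij}\psi$, the result is
\[
L^\alpha\gamma(\xi)+\sum_k\xi_k\big[\gamma(\xi-e_k+e_i)+\gamma(\xi-e_k+e_j)-2\gamma(\xi)\big]-\theta\gamma(\xi).\qedhere
\]
\end{proof}

Fix a state $m$ and put $a=m+\alpha$. Components $g_u=g_{ij}$ written without an argument are evaluated at $m$. By Lemma~\ref{lem:shift},
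\begin{equation}\label{eq:flat}
(\vec L^\flat g)_u=\sum_v\gamma_{uv}\big[g_u(m+v)-g_u\big]-\theta g_u,\qquad\gamma_{uv}=(m_k-\delta_{ki})(a_l+\delta_{lj}),
\end{equation}
is a lift of $L^\alpha$. It commutes with $J$ because, on the edge from $\xi+e_i$ to $\xi+e_j$, the coefficient $\gamma_{uv}=\xi_k(\xi_l+\alpha_l+\delta_{li}+\delta_{lj})$ is symmetric in $i$ and $j$.

We may add to a lift any operator that vanishes on gradients and commutes with $J$. For each $k\ne i,j$, the edge $(m,m+(i,j))$ lies in two triangles. For distinct $i,k,j$ write
\[
G^+_{ikj}=g_{kj}(m+(i,k)),\qquad G^-_{ikj}=g_{ik}(m+(k,j)),\qquad G_{ij}=g_{ij}(m+(j,i)).
\]
The first two are the values of $g$ on the far sides of these triangles. The third is its value on an edge leading back to $m$. The weighted circulations
\[
(\sC^+g)_{ij}=\sum_{k\ne i,j}a_k\big(g_{ik}+G^+_{ikj}-g_{ij}\big),\qquad(\sC^-g)_{ij}=\sum_{k\ne i,j}m_k\big(g_{kj}+G^-_{ikj}-g_{ij}\big)
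\]
vanish on gradients. They commute with $J$, since $m_k$ and $a_k$ take the same values at both ends of the edge. Let $S_{vu}=Q_v(m)Q_u(m+v)$ be the weight of the two-step path $(v,u)$, and set
\[
\Phi_k(p,q)=m_k(a_k-1)p^2-2m_ka_k\,pq+a_k(m_k+1)q^2=m_ka_k(p-q)^2-m_kp^2+a_kq^2 .
\]

\begin{proposition}[Bochner formula]\label{prop:bochner}
For the lift $\vec L^\flat+\lambda(\sC^+-\sC^-)$ we have, at $m$,
\begin{equation}\label{eq:bochner}
\cB(g)=\sum_{u,v:\ k\ne j,\ l\ne i}S_{vu}\big(g_u(m+v)-g_u\big)^2+\sum_{i,k,j\ \mathrm{distinct}}m_ia_jF_{ikj}+\sum_{i\ne j}F_{ij},
\end{equation}
where, with $G^\pm=G^\pm_{ikj}$,
\begin{align*}
F_{ikj}&=\Phi_k(G^-,g_{ik})+\Phi_k(g_{kj},G^+)+2\lambda g_{ij}\big[m_k(g_{kj}+G^--g_{ij})-a_k(g_{ik}+G^+-g_{ij})\big],\\
F_{ij}&=m_ja_i\big[(m_i+1)(a_j-1)G_{ij}^2-2m_ia_jG_{ij}g_{ij}\big]+m_ia_j\big[(a_i-1)(m_j+1)+\alpha_i+\alpha_j\big]g_{ij}^2 .
\end{align*}
\end{proposition}

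\begin{proof}
The terms containing $\lambda$ come directly from the definition, so let $\lambda=0$. Put $T_{vu}=m_ia_j\gamma_{uv}$. Since $\sum_v(\gamma_{uv}-m_ka_l)=-\theta+a_i-m_j-1$, we obtain
\[
\cB(g)=\sum_{u,v}\big[S_{vu}\,g_u(m+v)^2-2T_{vu}\,g_u(m+v)g_u+T_{vu}\,g_u^2\big]+\sum_{i\ne j}m_ia_j(\theta+a_i-m_j-1)g_{ij}^2 .
\]
If $k\ne j$ and $l\ne i$, then $S_{vu}=m_ka_l(m_i-\delta_{ki})(a_j+\delta_{lj})=T_{vu}$. These pairs give the first sum in \eqref{eq:bochner}. After renaming indices, the remaining pairs are as follows.
\[
\begin{array}{c|c|c|c|c}
v&u&g_u(m+v)&S_{vu}&T_{vu}\\\hline
(k,j)&(i,k)&G^-_{ikj}&m_ia_j\,m_k(a_k-1)&m_ia_j\,m_ka_k\\
(i,k)&(k,j)&G^+_{ikj}&m_ia_j\,a_k(m_k+1)&m_ia_j\,m_ka_k\\
(j,i)&(i,j)&G_{ij}&m_ja_i(m_i+1)(a_j-1)&m_ia_j\,m_ja_i
\end{array}
\]
Split the last sum according to
\[
\theta+a_i-m_j-1=\sum_{k\ne i,j}a_k-\sum_{k\ne i,j}m_k+(\alpha_i+\alpha_j+a_i-m_j-1).
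\]
After renaming, the first two parts contribute $m_ia_j(a_kg_{ik}^2-m_kg_{kj}^2)$ to the triple $(i,k,j)$. This completes the two forms $\Phi_k$. The third part completes $F_{ij}$.
\end{proof}

Each value $g_u(m+v)$ enters $\cB(g)$ through $S_{vu}g_u(m+v)^2$ and a linear term. This will be true of all our lifts of $L^\alpha$. Completing the squares, we write
\begin{equation}\label{eq:split}
\cB(g)=\cB_{\min}+\cR,\qquad\cR=\sum_{u,v}S_{vu}\big(g_u(m+v)-G^*_{vu}\big)^2,
\end{equation}
where $\cB_{\min}$ and the minimisers $G^*_{vu}$ depend only on the components of $g$ at $m$.

\subsection{A bound for every population size}

\begin{theorem}[Positive curvature]\label{thm:neutral}
Let $d\ge2$, $n\ge1$ and $1\le\alpha_1\le\dots\le\alpha_d$. On $\X_n$,
\[
\frac{\theta+\alpha_1+\alpha_2}4\le\Ric(L^\alpha)\le\theta .
\]
In particular, the neutral $Q$-process satisfies $\Ric_N\ge d/2+1$ for all $N>d$.
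\end{theorem}

\begin{proof}
Take $\lambda=1/2$. The second expression for $\Phi_k$ shows that
\[
F_{ikj}=\Phi_k\big(G^--\tfrac12g_{ij},\,g_{ik}-\tfrac12g_{ij}\big)+\Phi_k\big(g_{kj}-\tfrac12g_{ij},\,G^+-\tfrac12g_{ij}\big)+\tfrac12\alpha_kg_{ij}^2 .
\]
The hypothesis $\alpha_k\ge1$ is equivalent to
\begin{equation}\label{eq:key}
m_ka_k\le(m_k+1)(a_k-1).
\end{equation}
Hence $\Phi_k\ge0$ and $F_{ikj}\ge\frac12\alpha_kg_{ij}^2$. If $m_j\ge1$, minimising over $G_{ij}$ and using \eqref{eq:key} for $i$ and $j$ gives
\[
F_{ij}\ge m_ia_j\Big[(a_i-1)(m_j+1)-\frac{m_ia_i\,m_ja_j}{(m_i+1)(a_j-1)}+\alpha_i+\alpha_j\Big]g_{ij}^2\ge m_ia_j(\alpha_i+\alpha_j)g_{ij}^2 .
\]
The final bound is obvious if $m_j=0$. Therefore $\cB(g)\ge\frac12\sum_{i\ne j}(\theta+\alpha_i+\alpha_j)m_ia_jg_{ij}^2$, and Lemma~\ref{lem:criterion} gives the lower bound. The upper bound holds because $m_1-n\alpha_1/\theta$ is an eigenfunction of $-L^\alpha$ with eigenvalue $\theta$.
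\end{proof}

\subsection{The optimal constant for large populations}

From now on $\alpha=(2,\dots,2)$, so that $m_i=\nu_i-1$ and $a_i=\nu_i+1$.

\begin{theorem}[Sharp limit]\label{thm:sharp}
For every $d\ge2$, the neutral $Q$-process satisfies $\lim_{N\to\infty}\Ric_N=d+1$.
\end{theorem}

\begin{proof}
In this proof constants may depend on $d$.

\emph{Step 1: the lift.} The edge $(m,m+(i,j))$ lies in the two cliques $\{\xi+e_k\}_k$ and $\{\eta-e_k\}_k$, where $\xi=m-e_i$ and $\eta=m+e_j$. Let $M_\pm=N\pm(d-1)$, and sum $g$ over these cliques:
\begin{align*}
(\sU^+g)_{ij}&=\frac1{M_+}\sum_{k\ne l}(\xi_k+2)(\xi_l+2)\,g(\xi+e_k,\xi+e_l),\\
(\sU^-g)_{ij}&=\frac1{M_-}\sum_{k\ne l}\eta_k\eta_l\,g(\eta-e_k,\eta-e_l).
\end{align*}
Both operators vanish on gradients, by antisymmetry, and commute with $J$. We use the lift
\[
\vec L=\vec L^\sharp+N^{-3/4}(\sC^+-2\sU^+),\qquad\vec L^\sharp=\vec L^\flat+\sC^+-\sC^--\sU^++\sU^- .
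\]
The part $\vec L^\sharp$ will give the right constant when $g$ is close to a gradient at $m$. The small correction will penalise all other fields.

\emph{Step 2: an exact formula for $\vec L^\sharp$.} Introduce the row and column averages
\[
y_i=\frac1{M_+}\sum_ja_jg_{ij},\qquad z_j=\frac1{M_-}\sum_im_ig_{ij}.
\]
Then, with triple sums running over distinct indices,
\begin{align*}
\langle g,\sU^+g\rangle&=M_+\sum_im_i\nu_iy_i^2+\sum_{i\ne j}m_ja_i\,\nu_jy_jG_{ij}+\sum_{i,k,j}m_ia_j\,a_ky_iG^+_{ikj},\\
\langle g,\sU^-g\rangle&=M_-\sum_ja_j\nu_jz_j^2+\sum_{i\ne j}m_ja_i\,\nu_iz_iG_{ij}+\sum_{i,k,j}m_ia_j\,m_kz_jG^-_{ikj}.
\end{align*}
Combine these with Proposition~\ref{prop:bochner} for $\lambda=1$. The minimisers in \eqref{eq:split} are
\begin{equation}\label{eq:minimisers}
G^{-}_{ikj}=\frac{a_kg_{ik}-g_{ij}+z_j}{\nu_k},\quad G^{+}_{ikj}=\frac{m_kg_{kj}+g_{ij}-y_i}{\nu_k},\quad G_{ij}=\frac{m_ia_jg_{ij}-\nu_jy_j+\nu_iz_i}{\nu_i\nu_j}.
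\end{equation}
Thus $\cB_{\min}$ is the sum of three kinds of terms. The first is
\begin{equation}\label{eq:part1}
2M_+\sum_im_i\nu_iy_i^2-2M_-\sum_ja_j\nu_jz_j^2 .
\end{equation}
Second, by $m_ka_k=\nu_k^2-1$ and $m_k+a_k=2\nu_k$, each distinct triple contributes $m_ia_j$ times
\begin{equation}\label{eq:part2}
Z_{ikj}+2\big[2g_{ij}(y_i+z_j)-y_i^2-z_j^2\big]+2m_kg_{kj}y_i-2a_kg_{ik}z_j,
\end{equation}
where
\[
Z_{ikj}=\frac{a_k}{\nu_k}(g_{ik}-g_{ij}+z_j)^2+\frac{m_k}{\nu_k}(g_{kj}-g_{ij}+y_i)^2 .
\]
Third, each pair $i\ne j$ contributes
\begin{multline}\label{eq:part3}
m_ia_j\Big[4+\frac{\nu_i^2+\nu_j^2-1}{\nu_i\nu_j}\Big]g_{ij}^2-\frac{m_ja_i}{\nu_i\nu_j}(\nu_jy_j-\nu_iz_i)^2\\
+2g_{ij}\Big[m_ja_jy_j\Big(m_i+\frac{m_i}{\nu_i}\Big)-m_ia_iz_i\Big(a_j-\frac{a_j}{\nu_j}\Big)\Big].
\end{multline}
Set
\[
Y=\sum_{i,j}m_ia_jg_{ij}(y_i+z_j)=M_+\sum_im_iy_i^2+M_-\sum_ja_jz_j^2,\qquad Z=\sum_k\sum_{i,j\ne k}m_ia_jZ_{ikj},
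\]
where $Z$ includes the terms with $i=j$. Summed over all distinct triples and added to \eqref{eq:part1}, the last two terms of \eqref{eq:part2} give $2Y-4(d-1)\sum_{i\ne j}m_ia_jy_iz_j$. The second line of \eqref{eq:part3} sums to $-4(d-1)\sum_im_ia_iy_iz_i$ plus the mixed terms of $\sum_{i\ne k}m_ia_iZ_{iki}$. Completing the latter squares, we arrive at
\begin{multline}\label{eq:exact}
\cB_{\min}=Z+4|g|^2+(4d-6)Y-2(d-2)\sum_{i\ne j}m_ia_j(y_i^2+z_j^2)\\
-4(d-1)\Big(\sum_im_iy_i\Big)\Big(\sum_ja_jz_j\Big)-E_1-E_2,
\end{multline}
with
\begin{align*}
E_1&=\sum_{i\ne j}\Big[\frac{m_ia_i}{\nu_j}(a_jz_i^2+m_jy_i^2)+\frac{m_ja_i}{\nu_i\nu_j}(\nu_jy_j-\nu_iz_i)^2\Big],\\
E_2&=\sum_{i\ne j}m_ia_j\frac{1+\nu_i-\nu_j}{\nu_i\nu_j}\,g_{ij}^2 .
\end{align*}

\emph{Step 3: asymptotics, uniformly in $m$.} If $g$ vanishes at $m$, then $\cB(g)\ge0$ there. Otherwise normalise $|g|^2=N^2$ at $m$. Then
\begin{equation}\label{eq:apriori}
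\nu_i\nu_jg_{ij}^2\le CN^2,\qquad\nu_i(y_i^2+z_i^2)\le CN .
\end{equation}
Let $x=\nu/N$. Give the pair $(i,j)$, diagonal included, the product probability $m_ia_j/(N^2-d^2)$. Let $\bar g$ be the mean of $g_{ij}$. Its row and column means are $\bar y_i=y_i(1+O(1/N))$ and $\bar z_j=z_j(1+O(1/N))$. By orthogonality,
\begin{equation}\label{eq:delta}
\delta:=\bar g^2+\operatorname{mean}\big[(g_{ij}-\bar y_i-\bar z_j+\bar g)^2\big]=1-Y/N^2+2\bar g^2+O(1/N).
\end{equation}
From \eqref{eq:apriori} and $m_j+a_j=2\nu_j$ we get
\begin{align*}
N^{-2}\sum_{i\ne j}m_ia_j(y_i^2+z_j^2)&=Y/N^2-\sum_ix_i^2(y_i^2+z_i^2)+o(1),\\
N^{-2}E_1&=2(d-1)\sum_ix_i^2(y_i^2+z_i^2)+2\sum_ix_i^2y_iz_i-2\bar g^2+o(1).
\end{align*}
Next, $E_2\le2\sum_{i\ne k}m_ig_{ik}^2\le C(Z+N^2)/N$. For the terms with $\nu_k>N/2$ this follows from \eqref{eq:apriori}. For the others, use $\sum_{j\ne k}a_j\ge N/2$ and the first square in $Z_{ikj}$. Substituting in \eqref{eq:exact} and dropping a term $2\bar g^2$, we obtain
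\begin{equation}\label{eq:asym}
\frac{\cB_{\min}}{N^2}\ge2(d+1)-2(d-1)\delta+\Big(1-\frac CN\Big)\frac Z{N^2}-2\sum_ix_i^2(y_i^2+y_iz_i+z_i^2)-o(1).
\end{equation}

We now estimate the correction. If $G^+_{ikj}$ is replaced by $g_{kj}$, and $G_{ij}$ by $g_{ij}$, then \eqref{eq:apriori} gives
\[
-\langle g,\sC^+g\rangle=N(N^2-Y)+O(N^{5/2}),\qquad\langle g,\sU^+g\rangle=N^3\bar g^2+O(N^{5/2}).
\]
In these two expressions the coefficient of each replaced variable is $O(N\sqrt{S_{vu}})$. By \eqref{eq:minimisers} and \eqref{eq:apriori}, we also have $\sqrt{S_{vu}}\,|G^*_{vu}-g_u|\le CN^{3/2}$. Hence, for the actual field,
\[
-\langle g,(\sC^+-2\sU^+)g\rangle\ge N^3\delta-CN^{5/2}-CN\sqrt{\cR}.
\]
After multiplication by $2N^{-3/4}$, the last term is absorbed by $\cR$ at a cost $O(N^{1/2})$. So the Bochner form of the full lift $\vec L$ satisfies
\begin{equation}\label{eq:final}
\frac{\cB(g)}{N^2}\ge2(d+1)+2(N^{1/4}-d+1)\delta+\Big(1-\frac CN\Big)\frac Z{N^2}-2\sum_ix_i^2(y_i^2+y_iz_i+z_i^2)-o(1).
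\end{equation}

\emph{Step 4: the lower bound.} Suppose that $\cB(g)/N^2\le2(d+1)-c$, with $c>0$, along a sequence of states and normalised fields with $N\to\infty$. The last sum in \eqref{eq:final} is bounded, so $\delta\to0$. Pass to a subsequence along which $x$ converges, and let $I$ be the support of the limit. For $i,j\in I$ the numbers $g_{ij},y_i,z_j$ are bounded, and we may assume that they converge. We keep the same names for the limits. For $i\notin I$, both $x_iy_i$ and $x_iz_i$ tend to $0$ by \eqref{eq:apriori}.

Since $\delta\to0$, we have $g_{ij}=y_i+z_j$ on $I\times I$ and $\sum_Ix_jz_j=0$. Taking $i=j$ gives $y_i=-z_i$. Hence $Z_{ikj}\to2z_k^2$ for indices in $I$, and \eqref{eq:final} yields
\[
-c\ge2\sum_{k\in I}\big[(1-x_k)^2-x_k^2\big]z_k^2=2\sum_{k\in I}(1-2x_k)z_k^2 .
\]
The right-hand side is nonnegative. This is clear if all $x_k\le1/2$. If, say, $x_1>1/2$, then $x_1z_1=-\sum_{k\ne1}x_kz_k$ and Cauchy--Schwarz give $z_1^2\le\sum_{k\ne1}z_k^2$, while $1-2x_k\ge2x_1-1$ for $k\ne1$. This contradiction and Lemma~\ref{lem:criterion} prove that $\liminf\Ric_N\ge d+1$.

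\emph{Step 5: the upper bound.} We use the diffusion limit $T_t$, its generator $\cG^0$ and the form $\Gamma$ of Subsection~\ref{ssec:kimura}, which does not depend on this theorem. Suppose that $\Ric_N\ge K$ along a subsequence. The function $\psi=x_1-x_2$ satisfies $P_t\psi=e^{-2dt}\psi$. Apply \eqref{eq:GE} with $q\propto f\pi_N^0$, where $f>0$ is continuous on $\Delta$. Bound $\beta$ by the arithmetic mean on the right, and let $N\to\infty$. As $f$ is arbitrary, we get $e^{-4dt}\Gamma(\psi)\le e^{-2Kt}T_t\Gamma(\psi)$ on $\Delta$, and hence
\[
2K\,\Gamma(\psi)\le4d\,\Gamma(\psi)+\cG^0\Gamma(\psi),\qquad\Gamma(\psi)=x_1+x_2-\psi^2 .
\]
At $x=(\frac12,\frac12,0,\dots,0)$ we have $\Gamma(\psi)=1$ and $\cG^0\Gamma(\psi)=2-2d$. Thus $K\le d+1$.
\end{proof}

\section{Weak selection}\label{sec:selection}

Selection changes the total jump rate by an amount of order $N$, and the conditioning brings in an unknown eigenvector. We first show that the curvature is stable under slowly varying changes of the rates. We then show that the eigenvector does vary slowly.

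\subsection{Stability of the curvature}

\begin{proposition}\label{prop:perturb}
There is an absolute constant $C_0$ with the following property. Let $L$ be reversible on $\X_{N-d}$, with rates $Q_u=Q_u^0(1+\eps_u)$, where $Q^0_u(m)=m_i(m_j+2)$. Suppose that
\begin{equation}\label{eq:slow}
|\eps_u(m)|\le\varsigma/N,\qquad|\eps_u(m)-\eps_u(m')|\le\varsigma/N^2,
\end{equation}
the first whenever $u$ is available at $m$, the second whenever it is also available at the neighbour $m'$. If $N\ge C_0\varsigma$, then $\Ric(L)\ge d/2+1-C_0(\varsigma+\varsigma^2)$.
\end{proposition}

\begin{proof}
All constants in this proof are absolute. Let $\vec L^0=\vec L^\flat+\frac12(\sC^+-\sC^-)$ and $b_v=Q_v-Q^0_v$. For neighbours $m,m'$, put $\bar b_v=\frac12(b_v(m)+b_v(m'))$ if $v$ is available at both, and $\bar b_v=0$ otherwise. Define
\begin{multline}\label{eq:liftpert}
\vec L'g(m,m')=\sum_v\Big\{\bar b_v\big[g(m+v,m'+v)-g(m,m')\big]\\
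+\big(b_v(m')-\bar b_v\big)\,g(m',m'+v)+\big(b_v(m)-\bar b_v\big)\,g(m+v,m)\Big\}.
\end{multline}
Then $\vec L'\nabla=\nabla(L-L^0)$ and $\vec L'J=J\vec L'$, so $\vec L^0+\vec L'$ is a lift of $L$. We compare its Bochner form $\cB$ with the form $\cB^0$ of $\vec L^0$, at a fixed state $m$.

\emph{Weights.} Let $p_u=\nu_i\nu_j$ and $\|g\|^2=\sum_up_ug_u^2$. At $m$ and at its neighbours, $Q_u^0$ is either zero or within a factor $3$ of $p_u$. The symmetric quantity
\[
\chi_{uv}=\frac1N+\sum_{r\in\{i,j\}\cap\{k,l\}}\frac1{\nu_r}
\]
satisfies
\begin{equation}\label{eq:chi}
\chi_{uv}\le3,\qquad\sum_vp_v\chi_{uv}\le5N .
\end{equation}
For $m'=m+u$ we have
\begin{equation}\label{eq:variation}
\begin{gathered}
|Q^0_v(m')-Q^0_v(m)|+|Q_v^0(m)-\gamma_{uv}|\le Cp_v\chi_{uv},\\
|b_v(m')-\bar b_v|+|b_v(m)-\bar b_v|\le C\frac\varsigma Np_v\chi_{uv}.
\end{gathered}
\end{equation}
The first line follows from the formulas for the rates. The second follows from it and \eqref{eq:slow} if $v$ is available at both states. If $v$ is available at only one, it holds because $\chi_{uv}\ge1/2$.

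\emph{The remainder in the neutral formula.} Put $E_{vu}=g_u(m+v)-g_u$ if $S_{vu}>0$, and $E_{vu}=0$ otherwise. Let $\cD=\sum_{u,v}p_up_vE_{vu}^2$. The proof of Theorem~\ref{thm:neutral} gives $\cB^0\ge(d+2)\sum_uQ^0_ug_u^2+\cR$, with $\cR$ as in \eqref{eq:split}. The differences $G^*_{vu}-g_u$ vanish except for the variables $G^-_{ikj}$, $G^+_{ikj}$ and $G_{ij}$, where they equal respectively
\[
\frac{g_{ik}-\frac12g_{ij}}{\nu_k},\qquad\frac{\frac12g_{ij}-g_{kj}}{\nu_k},\qquad\frac{\nu_i-\nu_j-1}{\nu_i\nu_j}\,g_{ij}.
\]
It follows that $\sum S_{vu}(G^*_{vu}-g_u)^2\le CN\|g\|^2$, and that
\begin{equation}\label{eq:D}
\cD\le C\big(\cR+N\|g\|^2\big),\qquad|G^*_{v\bar v}|\le2|g_{\bar v}| .
\end{equation}

\emph{Comparison.} Write $(\vec L^0g+\vec L'g)_u=\sum_v(\gamma_{uv}+\bar b_v)E_{vu}+R^0_u+R'_u$. Here $R^0=-2d\,g+\frac12(\sC^+-\sC^-)g$, and $R'$ is the second line of \eqref{eq:liftpert}. Then
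\begin{align*}
\cB={}&\sum_{u,v}Q_v(m)\big[Q_u(m+v)-Q_u(m)\big]\big(g_u^2+2g_uE_{vu}\big)+2\sum_{u,v}Q_u(m)\big[Q_v(m)-\gamma_{uv}-\bar b_v\big]g_uE_{vu}\\
&+\sum_{u,v}Q_v(m)Q_u(m+v)E_{vu}^2-2\sum_uQ_u(m)g_u\big(R^0_u+R'_u\big),
\end{align*}
and $\cB^0$ is the same expression with $b=0$. Call a term \emph{small} if its modulus is at most $C\varsigma(\|g\|^2+\cD/N)$.

By \eqref{eq:variation}, the coefficients in the first two sums change by $O(\varsigma p_up_v\chi_{uv}/N)$ when $b$ is set to zero. Those in the third change by $O(\varsigma p_up_v/N)$. By \eqref{eq:chi}, the resulting terms are small. The term $\sum_ub_ug_uR_u^0$ is small too, because $\sum_up_u|g_uR^0_u|\le C(N\|g\|^2+\cD)$ by the definition of $\sC^\pm$ and $d\le N$. Finally,
\[
\sum_uQ_u(m)|g_uR'_u|\le C\frac\varsigma N\sum_{u,v}p_up_v\chi_{uv}|g_u|\big(|g_v|+|E_{uv}|+|g_{\bar v}|+|\zeta_v|\big),
\]
where $\zeta_v=g_{\bar v}(m+v)-G^*_{v\bar v}$ if $v$ is available, and $\zeta_v=0$ otherwise. The first three contributions are small by \eqref{eq:chi}. Since $\sum_vp_v\zeta_v^2\le C\cR$, Cauchy--Schwarz and \eqref{eq:chi} bound the fourth by $C\varsigma\|g\|\sqrt\cR$. With \eqref{eq:D}, we conclude that
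\[
\cB\ge(d+2)\sum_uQ^0_ug_u^2-C(\varsigma+\varsigma^2)\|g\|^2+\Big(\frac12-\frac{C\varsigma}N\Big)\cR .
\]
The last term is nonnegative if $C_0$ is large. Moreover $\sum_uQ^0_ug_u^2=(1+O(\varsigma/N))|g|^2$, $\|g\|^2\le C|g|^2$ and $d\le N$. Lemma~\ref{lem:criterion} completes the proof.
\end{proof}

\subsection{The principal eigenvector}

Let $D_u=N\mathrm d_{ij}$, with $\mathrm d_{ij}$ as in Lemma~\ref{lem:shift}. These difference quotients commute. For a list $I$ of $r$ moves, let $D_I$ be their product. Put $[f]_r=\max_{|I|=r}\|D_If\|_\infty$, with $[f]_r=0$ if $r>n$. We estimate these quantities by the maximum principle, as Ethier \cite{Ethier} did for the derivatives of the diffusion semigroup. The point is that Lemma~\ref{lem:shift} damps differences of order $r$ at a rate quadratic in $r$, whereas selection amplifies them at a rate linear in $r$.

\begin{proposition}\label{prop:h}
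Let the selection be admissible.
\begin{enumerate}[(i)]
\item For every $r$, $\limsup_N[h_N]_r<\infty$. Moreover $\liminf_N\min h_N>0$.
\item There are absolute constants $\sigma_*,C>0$ such that $\sigma\le\sigma_*$ implies $[h_N]_1+[h_N]_2\le C\sigma$ and $h_N\ge1/2$ for all $N>d$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $h=h_N$, and assume that $N\ge2\sigma$. We first prove that, for $r\ge1$,
\begin{equation}\label{eq:maxprinciple}
\big(r(2d+r-1)-(8r+6d)\sigma\big)[h]_r\le C_r\,d\,\sigma_r\sum_{r'<r}[h]_{r'},
\end{equation}
where $C_r$ depends only on $r$.

Let $|I|=r\le n$. By Lemma~\ref{lem:shift}, $D_IL^0=(L^{\alpha_I}-r(2d+r-1))D_I$, where $\alpha_I=(2,\dots,2)+\sum_{(i,j)\in I}(e_i+e_j)$. For the selection term, set
\[
X_kf(m)=\frac{m_k}Nf(m-e_k),\qquad\varphi_v(\xi)=\frac{\xi_l+2}N\,s_v^N\big(\iota(\xi+e_k)\big),
\]
so that $L^{\rm sel}f=\sum_vX_k(\varphi_vD_vf)$. We have the rules
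\[
D_uX_k=X_kD_u+\delta_{jk}-\delta_{ik},\qquad D_u(\varphi f)=\varphi(\cdot+e_j)\,D_uf+(D_u\varphi)\,f(\cdot+e_i).
\]
Also $\sum_km_k/N\le1$, and for $|I'|=r'$ there are the pointwise bounds
\[
\sum_l|D_{I'}\varphi_{kl}|\le(2+2r')\sigma_{r'},\qquad|D_{I'}c_N|\le(3+4r')\,d\,\sigma_{r'} .
\]
Apply $D_I$ to \eqref{eq:h}. The only terms of order $r+1$ in $D_IL^{\rm sel}h$ are
\[
\sum_vX_k\big(\varphi_v(\cdot+\zeta)\,D_vD_Ih\big),\qquad\zeta=\sum_{(i,j)\in I}e_j .
\]
They form a jump operator acting on $D_Ih$, whose rates are in modulus at most $\sigma/N$ times those of $L^{\alpha_I}$. Its sum with $L^{\alpha_I}$ is therefore a Markov generator. The terms of order $r$ in $D_IL^{\rm sel}h$ are bounded by $8r\sigma[h]_r$, and the one in $D_I((c_N-\mu_N)h)$ by $6d\sigma[h]_r$. All other terms are bounded by the right-hand side of \eqref{eq:maxprinciple}. Evaluating at a list and a state where $|D_Ih|=[h]_r$ proves \eqref{eq:maxprinciple}.

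\emph{Proof of (ii).} If $\sigma\le1/10$ and $r=1,2$, the coefficient on the left of \eqref{eq:maxprinciple} is at least $d$. This gives $[h]_1+[h]_2\le C\sigma$. Any two states are at most $n$ moves apart, so $\max h-\min h\le[h]_1$, and (ii) follows.

\emph{Upper bounds in (i).} Let $f$ be defined on $\X_{n'}$, with $n'-1\ge N/2$, and let $0<\delta\le1/(2d)$. We claim that
\begin{equation}\label{eq:landau}
[f]_1\le\delta[f]_2+4\delta^{-1}[f]_0 .
\end{equation}
Given $\xi\in\X_{n'-1}$, choose $k$ with $\xi_k\ge N/(2d)$, and let $v=(k,l)$. The sum of $D_vf(\xi+tv)$ over $0\le t<\lceil\delta N\rceil$ telescopes, and has modulus at most $2N[f]_0$. Each summand differs from $D_vf(\xi)$ by at most $t[f]_2/N$. Thus $|D_vf(\xi)|\le\frac\delta2[f]_2+2\delta^{-1}[f]_0$. Since $D_{(i,j)}=D_{(k,j)}-D_{(k,i)}$, with $D_{(k,k)}=0$, we obtain \eqref{eq:landau}.

By induction, \eqref{eq:landau} gives $\sum_{r'<r}[h]_{r'}\le\delta[h]_r+C_{r,\delta,d}$ for every $\delta>0$ and all large $N$. For all sufficiently large $r$, the coefficient on the left of \eqref{eq:maxprinciple} is positive. Choosing $\delta$ small then bounds $[h]_r$, and with it all the lower orders.

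\emph{Lower bound in (i).} For $t>0$ and $|\eps|\le1/2$,
\[
2(t-1)=(1+\eps)(t^2-1)-(1+\eps)(t-1)^2-2\eps(t-1)\le(1+\eps)(t^2-1)+2\eps^2 .
\]
Take $t=\sqrt{h(m+u)/h(m)}$ and $\eps=s^N_u/N$, and sum against $Q_u^0(m)$. Since $\sum_uQ_u^0\le N^2$, Equation~\eqref{eq:h} gives $L^0\sqrt h\le C\sqrt h$, with $C$ independent of $N$. Hence
\[
\sqrt h\ge e^{-Ct}e^{tL^0}\sqrt h\ge e^{-Ct}e^{tL^0}h\ge e^{-Ct}\big(\langle\pi_N^0,h\rangle-e^{-2dt}[h]_1\big).
\]
In the last step we used $[e^{tL^0}h]_1\le e^{-2dt}[h]_1$, a consequence of Lemma~\ref{lem:shift}. Now $h\ge1/2$ on the states in a ball of fixed radius in $\Delta$, because $[h]_1$ is bounded. The measures $\iota\pi_N^0$ converge to the Dirichlet law with density proportional to $\prod_ix_i$, which has full support. Therefore $\langle\pi^0_N,h\rangle$ is bounded away from zero, and it suffices to fix a large $t$.
\end{proof}

\begin{theorem}[Curvature under selection]\label{thm:selection}
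Let $d\ge2$ and let the selection be admissible.
\begin{enumerate}[(i)]
\item There is $K\in\R$ such that $\Ric_N\ge K$ for all sufficiently large $N$.
\item There are absolute constants $\sigma_{**},C>0$ such that, if $\sigma\le\sigma_{**}$, then
\[
\Ric_N\ge\frac d2+1-C\sigma\ge\frac d2\qquad\text{for all }N>d .
\]
In that case the relative entropy decays at least as fast as $e^{-dt}$, from every initial law.
\end{enumerate}
\end{theorem}

\begin{proof}
In \eqref{eq:Qrates} we have $h_N(m+u)/h_N(m)=1+D_uh_N(m-e_i)/(Nh_N(m))$. By Proposition~\ref{prop:h}(i), condition \eqref{eq:slow} holds for large $N$ with $\varsigma$ independent of $N$. If $\sigma$ is small, Proposition~\ref{prop:h}(ii) shows that it holds for all $N$ with $\varsigma=C\sigma$. Apply Proposition~\ref{prop:perturb}.
\end{proof}

\section{Compatibility of the variational structures}\label{sec:limit}

In this section $d$ and an admissible selection are fixed, and constants may depend on them. We identify the limiting diffusion, compare the distances, and then pass to the limit in the gradient flows. We write $q^N\rightharpoonup q$ if the image measures $\iota q^N$ converge weakly to $q\in\cP(\Delta)$.

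\subsection{From Moran processes to the Kimura Equation}\label{ssec:kimura}

For smooth $f$ on $\Delta$, let
\begin{gather*}
\Gamma(f)=\sum_{i<j}x_ix_j(\partial_{ij}f)^2,\qquad\mathcal Kf=\sum_{i<j}x_ix_j\big(\partial_{ij}^2f+(s_{ij}-s_{ji})\partial_{ij}f\big),\\
\cG^0f=\sum_{i<j}x_ix_j\partial^2_{ij}f+2\sum_{i\ne j}x_i\partial_{ij}f .
\end{gather*}
Here $\mathcal K$ is the backward Kimura operator. The form $\Gamma$ is dual to the Shahshahani metric $\sum_i\rd x_i^2/x_i$, whose distance is $\mathsf d(x,x')=2\arccos\sum_i\sqrt{x_ix'_i}$.

\begin{lemma}\label{lem:kimura}
The functions $h_N$ converge uniformly to a positive $h\in C^\infty(\Delta)$, and $w=h\prod_ix_i$ satisfies $\mathcal Kw=-\lambda w$ for some $\lambda$. There is $U\in C^\infty(\Delta)$ with $s_{ij}-s_{ji}=-\partial_{ij}U$. The functions $\log(\pi_N/\pi_N^0)$ converge uniformly, and
\[
\pi_N\rightharpoonup\pi\propto\frac{w^2e^{-U}}{\prod_ix_i}\,\rd x .
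\]
The conditioned Kimura operator
\[
\cG f=\frac1w(\mathcal K+\lambda)(wf)=\cG^0f+\sum_{i\ne j}x_ix_j(s_{ij}+\partial_{ij}\log h)\,\partial_{ij}f
\]
generates a Feller semigroup $T_t$ on $\Delta$. For $f\in C(\Delta)$, $e^{tL_N}(f\circ\iota)-(T_tf)\circ\iota\to0$ uniformly, for $t$ in bounded intervals.
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:h} and the Arzel\`a--Ascoli theorem, any subsequence has a further subsequence along which $\mu_N\to\mu$ and every $D_Ih_N$ converges uniformly to the corresponding derivative of a smooth $h>0$. We have the identity
\[
L^0f(m)=\sum_{i<j}\frac{m_im_j}{N^2}D_{(i,j)}^2f(m-e_i-e_j)+2\sum_{i\ne j}\frac{m_i}ND_{(i,j)}f(m-e_i).
\]
So \eqref{eq:h} passes to the limit, and gives $\mathcal Kw=-\lambda w$ with $\lambda=d(d-1)-\mu$. Since $N\eps_u\to s_u+\partial_u\log h$, we also have $L_N(f\circ\iota)-(\cG f)\circ\iota\to0$ uniformly for smooth $f$.

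By detailed balance, $\rho_N=\pi_N/\pi^0_N$ satisfies
\[
\frac{\rho_N(m+u)}{\rho_N(m)}=\frac{1+\eps_u(m)}{1+\eps_{\bar u}(m+u)},\qquad\langle\pi_N^0,\rho_N\rangle=1 .
\]
Hence $\log\rho_N$ converges uniformly to a function $\log\rho$ with $\partial_u\log\rho=s_u-s_{\bar u}+2\partial_u\log h$. Put $U=2\log h-\log\rho$. This gives the formula for $\pi$. Moreover $\int\cG f\,\rd\pi=0$ for smooth $f$, by the invariance of $\pi_N$.

If $(h',\mu')$ is another limit, then $f=h'/h$ satisfies $\cG f=(\mu'-\mu)f$. Integration against $\pi$ gives $\mu'=\mu$. Then $2\int\Gamma(f)\,\rd\pi=\int\cG(f^2)\,\rd\pi=0$, so $f$ is constant, and $f=1$ by the normalisation. Thus the whole sequence converges.

The drift of $\cG$ is Lipschitz, and its $i$-th component is positive on $\{x_i=0\}$. Under these conditions the closure of $\cG$ generates a Feller semigroup, with the polynomials as a core \cite[Theorem 8.2.8]{EK}. Convergence of generators on a core implies convergence of semigroups \cite[Theorem 1.6.1]{EK}.
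\end{proof}

\subsection{The Wasserstein distances}

From now on $\W$ denotes the quadratic Wasserstein distance over $(\Delta,\mathsf d)$. The distances of $L_N$ and $L^0$ are denoted by $\W_N$ and $\W_N^0$. On $\Delta$ we put $\cA(q,f)=\int\Gamma(f)\,\rd q$ and take polynomials as test functions. In either setting, we say that a weakly continuous curve $(q_\tau)_{0\le\tau\le1}$ has \emph{speed at most} $\omega\in L^2(0,1)$ if
\[
|\langle q_{\tau_1}-q_{\tau_0},f\rangle|\le\int_{\tau_0}^{\tau_1}\omega(\tau)\,\cA(q_\tau,f)^{1/2}\,\rd\tau
\]
for all $\tau_0<\tau_1$ and all test functions $f$.

\begin{lemma}\label{lem:dynamic}
In both settings, the distance from $q_0$ to $q_1$ is the infimum of $\|\omega\|_{L^2}$ over the curves joining them.
\end{lemma}

\begin{proof}
On $\X_n$ this is \cite[Lemma 2.9]{EM}, combined with Cauchy--Schwarz and the Riesz representation theorem. On $\Delta$, displacement interpolation has speed at most $\W(q_0,q_1)$.

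For the converse, let $F(y)=(y_i^2/4)_i$ on the sphere of radius $2$. This map is $1$-Lipschitz onto $(\Delta,\mathsf d)$, and $|\nabla(f\circ F)|^2=\Gamma(f)\circ F$. Lift a curve of speed at most $\omega$ to measures that are invariant under changes of sign. The average of a polynomial over changes of sign has the form $f\circ F$, and averaging does not increase the $L^2$ norm of the gradient. So the lifted curve has speed at most $\omega$ on the sphere. Polynomials are dense in $C^1$, so by the Riesz theorem it solves a continuity equation with a velocity field of $L^2$ norm at most $\omega$. On a closed manifold, the endpoints of such a curve are at Wasserstein distance at most $\int\omega$ \cite{AG}. Push forward by $F$.
\end{proof}

We compare the two geometries through multinomial sampling and its Bayesian inverse:
\[
\sS q=\int\Mult(n,x)\,q(\rd x)\in\cP(\X_n),\qquad\sB q=\sum_mq(m)\Dir(m_1+2,\dots,m_d+2)\in\cP(\Delta).
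\]

\begin{proposition}\label{prop:contraction}
The maps $\sS:(\cP(\Delta),\W)\to(\cP(\X_n),\W_N^0)$ and $\sB:(\cP(\X_n),\W_N^0)\to(\cP(\Delta),\W)$ are $1$-Lipschitz.
\end{proposition}

\begin{proof}
Let $\cA^0$ be the form \eqref{eq:action} for $L^0$, and let stars denote the dual actions on functions. By Lemma~\ref{lem:dynamic}, it is enough to prove that
\[
\cA(q,\sS^*\psi)\le\cA^0(\sS q,\psi)\qquad\text{and}\qquad\cA^0(q,\sB^*f)\le\cA(\sB q,f).
\]

Let $\xi\sim\Mult(n-1,x)$, so that $\partial_{ij}\sS^*\psi(x)=n\,\mathbb E\,\mathrm d_{ij}\psi(\xi)$. We have $nx_j\mathbb E(\xi_j+1)^{-1}=1-(1-x_j)^n\le1$. For any function $\gamma$ on $\X_{n-1}$, Cauchy--Schwarz then gives
\[
x_ix_j(n\mathbb E\gamma)^2\le nx_i\,\mathbb E\big[(\xi_j+2)\gamma^2\big].
\]
Since $nx_i\Mult(n-1,x)(\xi)=(\xi_i+1)\Mult(n,x)(\xi+e_i)$, it follows that
\[
\int x_ix_j(n\mathbb E\gamma)^2\,\rd q\le\sum_\xi\sS q(\xi+e_i)\,Q^0(\xi+e_i,\xi+e_j)\,\gamma(\xi)^2 .
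\]
The same bound holds with $i$ and $j$ exchanged. The left-hand side is a nonnegative quadratic form in $\gamma$. By \eqref{eq:interp} with $A'=B'=1$, the bound therefore holds with the logarithmic mean of the two weights. Take $\gamma=\mathrm d_{ij}\psi$ and sum over $i<j$.

Now let $m_i\ge1$ and $x\sim\Dir(a)$, with density $\varrho$. We have $\partial_{ij}(x_j\varrho)=(a_j-(a_i-1)x_j/x_i)\varrho$, and $x_j\varrho$ vanishes on $\partial\Delta$. Integration by parts gives $(\nabla\sB^*f)_{ij}(m)=a_j^{-1}\mathbb E[x_j\partial_{ij}f]$. Since $\mathbb E[x_j/x_i]=a_j/(a_i-1)$, Cauchy--Schwarz yields
\[
m_ia_j\,(\nabla\sB^*f)_{ij}(m)^2\le\frac{m_i}{a_i-1}\,\mathbb E\big[x_ix_j(\partial_{ij}f)^2\big]\le\mathbb E\big[x_ix_j(\partial_{ij}f)^2\big].
\]
Sum against $\frac12q(m)$, and bound $\beta$ by the arithmetic mean.
\end{proof}

\begin{theorem}[Convergence of the metric spaces]\label{thm:GH}
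For admissible selection there is a constant $C$ such that, for all sufficiently large $N$,
\[
\sup_{q,q'\in\cP(\X_n)}\big|\W_N(q,q')-\W(\iota q,\iota q')\big|\le\frac C{\sqrt N},
\]
and every element of $\cP(\Delta)$ is within distance $C/\sqrt N$ of the image of $\iota$. In particular, $(\cP(\X_n),\W_N)$ converges to $(\cP(\Delta),\W)$ in the Gromov--Hausdorff sense, at rate $O(N^{-1/2})$.
\end{theorem}

\begin{proof}
We first show that, for $x=\iota(m)$ and $x'=\iota(m')$,
\begin{equation}\label{eq:dirac}
\W^0_N(\delta_m,\delta_{m'})\le C\sum_i\big|\sqrt{x_i}-\sqrt{x_i'}\big| .
\end{equation}
The integral $\int_0^1\beta(\tau,1-\tau)^{-1/2}\rd\tau$ is finite. So moving a Dirac mass along one edge, between types $i$ and $j$, costs at most $C/\sqrt{\nu_i\nu_j}$. A run of consecutive moves $(i,j)$ then costs at most $C$, because $\sum_{0<t<T}(t(T-t))^{-1/2}$ is bounded. Any two states are joined by $2(d-1)$ runs, so the diameter is bounded. This proves \eqref{eq:dirac} when $\sum_i|x_i-x_i'|>1/(2d)$. Otherwise, choose $k$ with $\nu_k\ge N/d$, and adjust each other type by exchanges with type $k$. The count of type $k$ stays at least $N/(2d)$. Adjusting type $i$ therefore costs at most $CN^{-1/2}|\sqrt{\nu_i}-\sqrt{\nu'_i}|$, and \eqref{eq:dirac} follows.

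Both $\mathsf d(x,x')^2$ and the square of the right-hand side of \eqref{eq:dirac} are at most $C\sum_i(x_i'-x_i)^2/x_i$. Let $x'$ have law $\sB\delta_m$ or $\iota\sS\delta_x$. Then $x'_i$ has bias $O(1/N)$ and variance $O(x_i/N)$. As $x_i\ge1/N$, the last sum has expectation $O(1/N)$. The squared distances are jointly convex (see \cite[Proposition 2.11]{EM} for the discrete one), so
\[
\W(\iota q,\sB q)+\W^0_N(q,\sS\iota q)\le CN^{-1/2}\qquad\text{for all }q .
\]
By Proposition~\ref{prop:contraction},
\begin{align*}
\W(\iota q,\iota q')&\le\W(\sB q,\sB q')+CN^{-1/2}\le\W^0_N(q,q')+CN^{-1/2},\\
\W_N^0(q,q')&\le\W^0_N(\sS\iota q,\sS\iota q')+CN^{-1/2}\le\W(\iota q,\iota q')+CN^{-1/2}.
\end{align*}
By Proposition~\ref{prop:h}, the rates of $L_N$ and $L^0$ have ratio $1+O(1/N)$. Since $\beta$ is monotone and homogeneous, so do the forms \eqref{eq:action}, and hence the distances. This proves the first assertion. For the second, every point of $\Delta$ is within $\ell^1$ distance $O(1/N)$ of $\iota(\X_n)$, hence within Shahshahani distance $O(N^{-1/2})$.
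\end{proof}

\begin{remark}
For $d=2$, Theorem~\ref{thm:GH} proves \cite[Claim 1]{CMRS} in the case of the Moran process. The heuristic given there compares neighbouring Dirac masses. That comparison cannot identify the limit, because $\beta(\tau,1-\tau)\le1/2$ makes $\int_0^1\beta(\tau,1-\tau)^{-1/2}\rd\tau$ at least $\sqrt2$, not $1$. In the proof above, Dirac masses serve only to bound the errors.
\end{remark}

\subsection{Convergence of gradient flows and JKO schemes}

Let $H_N$ and $\cH$ be the entropies relative to $\pi_N$ and $\pi$. We denote metric slopes by $|\partial H_N|$ and $|\partial\cH|$, and metric speeds by $|\dot q_t|$, as in \cite{AGS}. Given Theorems~\ref{thm:selection} and~\ref{thm:GH}, the remaining argument is the usual stability of evolution variational inequalities; compare \cite{GMS}.

\begin{theorem}[Convergence of the gradient flows]\label{thm:flows}
Let the selection be admissible, and let $K$ be such that $\Ric_N\ge K$ for large $N$. Let $q_0^N\rightharpoonup q_0\in\cP(\Delta)$, with no condition on the entropies. Put $q^N_t=q^N_0e^{tL_N}$ and $q_t=q_0T_t$.
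\begin{enumerate}[(i)]
\item The entropies $H_N$ $\Gamma$-converge to $\cH$.
\item For all $t\ge0$, $q^N_t\rightharpoonup q_t$. Moreover $H_N(q^N_t)\to\cH(q_t)<\infty$, locally uniformly in $t>0$.
\item The conditioned Kimura Equation is the gradient flow of $\cH$: for $t>0$ and $r\in\cP(\Delta)$,
\[
\frac12\frac{\rd^+}{\rd t}\W^2(q_t,r)+\frac K2\W^2(q_t,r)\le\cH(r)-\cH(q_t).
\]
\item The lower bounds of Sandier and Serfaty \cite{SS} hold: for $T>0$ and whenever $r^N\rightharpoonup r$,
\[
\int_0^T|\dot q_t|^2\,\rd t\le\liminf\int_0^T|\dot q^N_t|^2\,\rd t,\qquad|\partial\cH|(r)\le\liminf|\partial H_N|(r^N).
\]
\item For every $\tau>0$, the minimiser of $\frac1{2\tau}\W_N^2(\cdot,q^N_0)+H_N$ converges to the minimiser of $\frac1{2\tau}\W^2(\cdot,q_0)+\cH$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:GH}, $\W_N(q^N,r^N)\to\W(q,r)$ whenever $q^N\rightharpoonup q$ and $r^N\rightharpoonup r$. We use this throughout.

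(i) The lower bound is the joint lower semicontinuity of relative entropy. As a recovery sequence for $r$ take $\sS r$, which converges to $r$ by the law of large numbers. With $\pi^0=\Dir(2,\dots,2)$ we have $\sS\pi^0=\pi^0_N$. By Jensen's inequality, the entropy of $\sS r$ relative to $\pi_N^0$ is at most that of $r$ relative to $\pi^0$. Since $\log(\pi_N/\pi^0_N)$ converges uniformly to $\log(\rd\pi/\rd\pi^0)$, we get $\limsup H_N(\sS r)\le\cH(r)$.

(ii) and (iii). Weak convergence follows from Lemma~\ref{lem:kimura}. Integrate \eqref{eq:EVI}, using that the entropy decreases along the flow. For $t\ge0$ and $\tau>0$, this gives
\begin{equation}\label{eq:intEVI}
\frac{e^{K\tau}}2\W_N^2(q^N_{t+\tau},r^N)-\frac12\W^2_N(q^N_t,r^N)\le\Big(\int_0^\tau e^{Kt'}\rd t'\Big)\big(H_N(r^N)-H_N(q^N_{t+\tau})\big).
\end{equation}
The choice $r^N=\pi_N$ bounds the entropies at each positive time, uniformly in $N$. With $r^N=\sS r$, inequality \eqref{eq:intEVI} passes to the limit by (i). Letting $\tau\downarrow0$ then gives (iii), because $\cH$ is lower semicontinuous.

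The dissipation $I_N(t)=-\frac{\rd}{\rd t}H_N(q^N_t)$ satisfies $I_N'\le-2KI_N$, by the bound on the Hessian. Its integral over $[t/2,t]$ is at most $H_N(q^N_{t/2})$. Hence the functions $t\mapsto H_N(q^N_t)$ are Lipschitz on compact subsets of $(0,\infty)$, uniformly in $N$. Taking $r^N=\sS q_t$ in \eqref{eq:intEVI} gives $\limsup H_N(q^N_{t+\tau})\le\cH(q_t)$. Letting $\tau\downarrow0$, we obtain $\limsup H_N(q^N_t)\le\cH(q_t)$. Together with (i), this proves (ii).

(iv) The integral of the squared speed is the supremum, over partitions, of the sums $\sum_k\W^2(q_{t_k},q_{t_{k+1}})/(t_{k+1}-t_k)$. Each such sum converges, which gives the first bound. For the second, we may assume that the slopes converge to a finite limit. Geodesic convexity gives, for every $r'\in\cP(\Delta)$,
\[
H_N(\sS r')\ge H_N(r^N)-|\partial H_N|(r^N)\,\W_N(r^N,\sS r')+\frac K2\W_N^2(r^N,\sS r').
\]
Pass to the limit using (i), divide by $\W(r,r')$, and let $r'\to r$.

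(v) The functionals $\Gamma$-converge by (i), and $\cP(\Delta)$ is compact. Their minimisers are unique, because they are strictly convex along linear interpolations.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The gradient flow structure proposed in \cite{CMRS} extends to any number of types under micro-reversible weak selection, and it converges as a whole to that of the conditioned Kimura Equation. The reason is a convexity that is already present in finite populations. Without selection, its modulus grows linearly with the number of coexisting types and tends to $d+1$ in large populations.

Several questions remain. We do not know whether $\Ric_N\ge d+1$ for every neutral population, or whether the rate in Theorem~\ref{thm:GH} is optimal. Under selection we have bounded $\Ric_N$ from below, but have not identified its limit. We have not treated the Wright--Fisher chain, which is not micro-reversible in general, or the deterministic limit towards the Replicator Equation.

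\end{document}
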